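# The Price of Preserving Equal Transition Probabilities in Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized likelihood methods for Markov chains aim to estimate the transition matrix accurately while giving equal estimates to equal transition probabilities. We determine the cost of meeting both aims uniformly over $m$-state chains with all transition probabilities at least $1/(2m)$, with no separation assumed between unequal probabilities. Suppose that the estimate has unit row sums and keeps all true equalities with probability at least $1-\alpha$. For $m\ge4$, $\alpha\le\min(1/16,1/m)$ and $\varepsilon\le\sqrt m/12$, the trajectory length needed for Frobenius error $\varepsilon$ is, up to universal constants,
$$m^{2m+1}\log(1/\alpha)/\varepsilon^2 .$$
Polynomial length suffices if either the equalities or the row sums are given up. We also consider protecting each equal pair separately, at level $\tau/m$. For fixed $\varepsilon\le1/3$, the best guaranteed probability of success then tends to $\min(1,\tau/2)$ whenever the length $N$ satisfies $m^5\log m\ll N\le m^{o(m)}$. The lower bounds cover the adaptive lasso under every tuning rule.

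## 1 Introduction

The transition matrix of a finite Markov chain is usually estimated by maximum likelihood. The asymptotic theory goes back to Anderson and Goodman [2] and Billingsley [4], and Wolfer and Kontorovich [16] give finite-sample minimax bounds. Maximum likelihood, however, rarely assigns the same estimate to two transitions that have the same probability.

Zhou, Gao, Chen and Shi [19] address this with McALasso, which applies the adaptive lasso of Zou [20] to differences between transition probabilities. They set two objectives: the estimate should be close to the true matrix, and it should reproduce the true equalities. Their theorem states oracle properties for one fixed matrix as the trajectory grows. Related fusion methods include those of Bondell and Reich [5] for factor levels, Ke, Fan and Wu [9] for regression coefficients, and Majumder, Lahiri and Martin [11] for whole rows of a transition matrix. Their recovery guarantees fix the parameter or assume a gap between distinct values.

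A gap is needed to tell unequal entries apart, but the two objectives do not ask for that. They allow close entries to be merged. One may therefore hope to strengthen [19] to a finite-sample guarantee without any gap. Control of false splits has been studied in other models, for example by Shao, Bien and Javanmard [12] and by Wu, Bien and Panigrahi [17].

The closest lower bound we know is due to Leeb and Pötscher [10]; see also Yang [18]. By a contiguity argument, they show that an estimator which finds true zeros with probability tending to one has unbounded scaled maximal risk. Their result concerns a fixed dimension and gives no rate. In their setting, pretesting at a fixed level keeps the scaled risk bounded.

This paper shows that the loss for transition matrices is superexponential in the number of states, even at level $0.05$. As in [10], an estimator must honor equalities that hold under parameters it cannot distinguish from the truth. The new point is that row sums can amplify these forced equalities until only the uniform matrix satisfies them. Integer matrices with small entries and very large inverses are well known from Graham and Sloane [6] and Alon and Vu [1]. We find the order of the worst amplification that equality patterns allow, and we construct patterns in which superexponential amplification survives the deletion of most rows.

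Section 2 introduces the model and the basic pattern. Section 3 states the two theorems, and Section 4 gives a numerical example. The main proofs are in the Appendix.

## 2 Estimation of a Markov chain with equal transitions

### 2.1 Model and pilot estimator

Let $m\ge4$. We observe $X_0,\dots,X_N$, with $N\ge1$, from a chain on $\{1,\dots,m\}$ with transition matrix $P$. The initial law is arbitrary and does not depend on $P$. A *cell* is a pair $a=(i,j)$. Its transition probability is $p_a$ and its transition count is $n_a$. Write $n_{i\cdot}=\sum_jn_{ij}$. The parameter space is
$$\mathcal P_m=\{P:\ P\mathbf 1=\mathbf 1,\ \ p_a\ge 1/(2m)\text{ for every cell }a\}.$$
These chains mix in a bounded number of steps and have no rare states. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $U$ for the matrix with all entries $1/m$.

Let $\ell=\lceil N/(8m)\rceil$. The *pilot estimator* $\bar P$ has as its $i$th row the empirical distribution of the first $\ell$ transitions out of state $i$.

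**Lemma 1.** *Let $0<\alpha<1$, $L=\log(3m^2/\alpha)$, $N\ge32mL$ and $t=\sqrt{8mL/N}$. For every $P\in\mathcal P_m$, with probability at least $1-\alpha$ the pilot is defined and*
$$\max_a|\sqrt{\bar p_a}-\sqrt{p_a}|\le t,\qquad \|\bar P-P\|\le2t\sqrt m. \tag{1}$$

Thus error $\varepsilon\le\sqrt m$ alone costs at most $O(m^2\log m/\varepsilon^2)$ transitions.

### 2.2 How row sums propagate equalities

Label the cells as follows. Row 1 has $m-1$ cells labelled $1$, followed by one labelled $m$. For $1\le k<m$, row $k+1$ has $m-2$ cells labelled $k$, then one labelled $k+1$, then one labelled $m$. For $m=5$ the labels are
$$\begin{bmatrix}1&1&1&1&5\\1&1&1&2&5\\2&2&2&3&5\\3&3&3&4&5\\4&4&4&5&5\end{bmatrix}.$$

**Lemma 2.** *The only matrix with unit row sums that is constant on each label is $U$.*

*Proof.* Let $z_k$ be the value on label $k$. Subtracting the sum of row 1 from that of row $k+1$ gives $z_{k+1}-z_1=-(m-2)(z_k-z_1)$. By induction all $z_k$ are equal. ∎

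Nevertheless, a matrix far from $U$ can come very close to this pattern. For $0<\theta\le1/6$, put
$$b=\frac{1-\theta}{m},\qquad u_k=\theta\,(2-m)^{k-m}\quad(1\le k\le m). \tag{2}$$
Give each cell with label $k\ge2$ the value $b+u_k$. Give the cells with label 1 any values that average to $b$ in row 1 and to $b+u_1$ in row 2. Since $(m-2)u_k+u_{k+1}=0$, every row sums to one. The discrepancy within label 1 need only be $|u_1|=\theta(m-2)^{1-m}$, whereas every entry of the last column exceeds $1/m$ by $\theta(1-1/m)$.

## 3 Equality-preserving methods

### 3.1 Objective

An *estimator* $\tilde P$ is a possibly randomized function of the trajectory whose value is a real $m\times m$ matrix with unit row sums. The lower bounds do not need its entries to be nonnegative. Remark 1 treats positivity in the upper bound.

**Definition 1.** An estimator is *jointly preserving at level $\alpha$* if, for every $P\in\mathcal P_m$,
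$$\mathbb P_P\big(\tilde p_a=\tilde p_{a'}\text{ for all }a,a'\text{ with }p_a=p_{a'}\big)\ge1-\alpha .$$
It is *pairwise preserving at level $\alpha$* if $\mathbb P_P(\tilde p_a\ne\tilde p_{a'})\le\alpha$ for every $P\in\mathcal P_m$ and all $a,a'$ with $p_a=p_{a'}$.

These conditions are familywise and per-comparison control of false splits. Neither penalizes the merging of unequal entries.

### 3.2 Joint preservation

We group the pilot estimates at their gaps, in the spirit of Tukey [15], and then restore the row sums.

1. With $t$ as in Lemma 1, join $a$ and $a'$ when $|\sqrt{\bar p_a}-\sqrt{\bar p_{a'}}|\le2t$. Take the connected components as classes.
2. Let $F$ be the affine space of matrices that have unit row sums and are constant on each class. It contains $U$.
3. Return the orthogonal projection of $\bar P$ onto $F$, or $U$ if the pilot is undefined.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds for $m\ge4$, $0<\alpha\le1/16$ and $0<\varepsilon\le\sqrt m/12$.*

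* **(a) Lower bound.** *Suppose that*
$$N\le c\,\frac{m^{2m+1}}{\varepsilon^2}\,\frac{\log^2(1/\alpha)}{\log(m/\alpha)} .$$
*For every estimator that is jointly preserving at level $\alpha$, there is $P\in\mathcal P_m$ with $\|P-U\|>\varepsilon$ and $\mathbb P_P(\tilde P=U)>1/2$.*

* **(b) Upper bound.** *Suppose that $N\ge Cm^{2m+1}\log(m/\alpha)/\varepsilon^2$. For every $P\in\mathcal P_m$, with probability at least $1-\alpha$ the estimator above keeps all true equalities and satisfies $\|\tilde P-P\|\le\varepsilon$.*

If also $\alpha\le1/m$, both bounds have order $m^{2m+1}\log(1/\alpha)/\varepsilon^2$. For fixed $\alpha$ they differ by a factor of order $\log^2m$.

**Remark 1.** If $\varepsilon<1/(2m)$, an estimate within $\varepsilon$ of $P$ has positive entries. Replacing the output by $U$ whenever it has a nonpositive entry therefore gives a positive transition matrix with the same guarantee. For larger $\varepsilon$, one can apply this with accuracy $1/(3m)$, at length $O(m^{2m+3}\log(m/\alpha))$.

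**Remark 2.** Without the row sums the problem is polynomial. Give each class its smallest pilot value. This changes $\bar p_a$ by at most $4tm^2\sqrt{\bar p_a}$. On the event (1), the result keeps all equalities and has error at most $6tm^{5/2}$. Hence $O(m^6\log(m/\alpha)/\varepsilon^2)$ transitions suffice.

**Remark 3.** McALasso returns a transition matrix, so part (a) applies to it under any tuning rule, including cross-validation. This does not contradict a limit theorem at a fixed $P$. It bounds the length at which the conclusions of such a theorem can hold uniformly.

### 3.3 Pairwise preservation

Under the pairwise requirement, an estimator can use one random cell in each row to absorb the row-sum error. This splits a given pair with probability about $2/m$. The next theorem shows that the constant 2 cannot be lowered at any length $m^{o(m)}$.

**Theorem 2.** *Fix $\tau>0$ and $0<\varepsilon\le1/3$. Let*
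$$S(m,N)=\sup_{\tilde P}\ \inf_{P\in\mathcal P_m}\mathbb P_P(\|\tilde P-P\|\le\varepsilon),$$
*where the supremum is over estimators that are pairwise preserving at level $\tau/m$.*

* **(a) Attainability.** *If $m\to\infty$ and $N/(m^5\log m)\to\infty$, then $S(m,N)\ge\min(1,\tau/2)-o(1)$. An estimator with nonnegative entries attains this.*

* **(b) Impossibility.** *If $\tau<2$ and $\eta>0$, there is $\kappa>0$ such that $S(m,N)\le\tau/2+\eta$ for all large $m$ and all $N\le m^{\kappa m}$.*

*In particular, $S(m,N)\to\min(1,\tau/2)$ if $N/(m^5\log m)\to\infty$ and $\log N=o(m\log m)$.*

Success with probability tending to one is therefore possible at polynomial length when $\tau\ge2$. When $\tau<2$, Theorems 1(b) and 2(b) show that it takes length $m^{\Theta(m)}$.

## 4 Numerical illustration

A two-point version of the argument gives explicit numbers. Take $\theta=1/6$ in (2). Let $P$ give label 1 the value $b$ throughout row 1 and $b+u_1$ throughout row 2. Obtain $P'$ by changing cells $(1,1)$ and $(1,2)$ to $b+u_1$ and $b-u_1$. Both matrices lie in $\mathcal P_m$.

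By Lemma 2, the equalities of $P$ together with the equality $p'_{11}=p'_{21}$ force the matrix $U$. Bounding relative entropy by $\chi^2$ divergence at each step, the trajectory laws satisfy $\mathrm{KL}(\mathbb P_{P'}\|\mathbb P_P)\le2Nu_1^2/b$. By Pinsker's inequality, every jointly preserving estimator has
$$\mathbb P_P(\tilde P=U)\ge1-2\alpha-|u_1|\sqrt{N/b}.$$
At level $0.05$, this is at least $0.85$ whenever $N\le0.075\,(m-2)^{2m-2}/m$. The table evaluates this bound; no simulation is involved.

| States $m$ | True entries of the last column | Reported entries, with probability $\ge0.85$ | For every $N$ up to |
|---|---|---|---|
| 6 | 0.306 | 0.167 | $1.3\times10^{4}$ |
| 8 | 0.271 | 0.125 | $7.3\times10^{8}$ |
| 10 | 0.250 | 0.100 | $1.3\times10^{14}$ |
| 20 | 0.208 | 0.050 | $1.8\times10^{45}$ |

The ten-state chain spends a quarter of its time in one state. After $10^{14}$ steps, the estimator must still usually report that all transitions are equally likely.

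## 5 Conclusion

The two objectives of [19] can be met uniformly over $\mathcal P_m$ at rate $N^{-1/2}$, but the constant in this rate is $m^{m+1/2}$ up to logarithmic factors. Protecting pairs separately removes the superexponential cost exactly when the level $\tau/m$ has $\tau\ge2$.

These are worst-case results, and the hard chains contain distinct probabilities that are extremely close. A uniform guarantee at polynomial length must exclude such chains, tolerate enough false splits, or relax the row sums. We have not determined the exact logarithmic factor in Theorem 1 for fixed $\alpha$.

## A Appendix

### Proof of Lemma 1

The number of visits to state $i$ among $X_1,\dots,X_{N-1}$ stochastically dominates a $\mathrm{Bin}(N-1,1/(2m))$ variable, whose mean is at least $N/(4m)$. By Chernoff's bound, $\mathbb P(n_{i\cdot}<\ell)\le e^{-N/(32m)}\le e^{-L}$.

As in [4], generate the chain from independent lists of i.i.d. successors, one list for each state. The pilot uses the first $\ell$ members of each list. The relative entropy between Bernoulli laws with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. Hence each cell violates the first bound in (1) with probability at most $2e^{-\ell t^2}\le2e^{-L}$. The total failure probability is at most $(m+2m^2)e^{-L}\le\alpha$.

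Finally, the first bound implies $\|\bar P-P\|^2\le t^2\sum_a(\sqrt{\bar p_a}+\sqrt{p_a})^2\le4mt^2$. ∎

### Proof of Theorem 1(a)

Use (2) with $\theta=2\varepsilon/\sqrt m\le1/6$. We spread the discrepancy $u_1$ over a staircase of small steps.

**The family of chains.** There are $2m-3$ cells with label 1. Divide them into $m-2$ pairs and one single cell. With $h=\lfloor(m-1)/2\rfloor$, pairs $1,\dots,h$ lie in row 1 and pairs $h+1,\dots,m-2$ lie in row 2.

The two cells of pair $j$ receive *heights* $j-1$ and $j$, in an order specified by a bit $\xi_j$. The single cell has height $0$ if it lies in row 1, and height $m-2$ if it lies in row 2. The mean heights $\mu_1,\mu_2$ in the two rows do not depend on $\xi$. They satisfy $\mu_1\le h/2$ and $\mu_2\ge(h+m-2)/2$.

Put $s=u_1/(\mu_2-\mu_1)$, and give a cell of height $r$ the value $v_r=b+s(r-\mu_1)$. The row averages on label 1 are $b$ and $b+u_1$, as required. Call the resulting matrix $P_\xi$. Since $(1-2/m)^m\ge1/16$,
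$$|s|\le2\theta(m-2)^{-m}\le32\,\theta m^{-m}. \tag{3}$$
Every entry with label less than $m$ is within $\theta/(m-2)\le2\theta/m$ of $b$, and so lies in $[1/(2m),2/m]$. Thus $P_\xi\in\mathcal P_m$. The last column gives $\|P_\xi-U\|\ge\sqrt m\,\theta(1-1/m)>\varepsilon$.

**The posterior.** Give $\xi$ the uniform prior. The likelihood is proportional to $\prod_ap_a^{n_a}$, so the bits are independent under the posterior. Up to sign, the posterior log odds of $\xi_j$ are
$$\Lambda_j=W_j\log(v_j/v_{j-1}),$$
where $W_j$ is the difference between the two counts in pair $j$. In particular, $|\Lambda_j|\le2m|s||W_j|$.

Put $H=\log(1/\alpha)$ and $\mathcal G=\{\max_j|\Lambda_j|\le H/20\}$. This event depends only on the trajectory. We claim that it has probability at least $7/8$ under every $P_\xi$.

Suppose that pair $j$ lies in row $i$, and let $0<\lambda\le1$. A transition out of $i$ changes $W_j$ by some $Z\in\{0,\pm1\}$, and
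$$\mathbb Ee^{\pm\lambda Z}\le\exp(\lambda|s|+4\lambda^2/m),$$
because $e^z\le1+z+z^2$ for $|z|\le1$. Apply Markov's inequality to the corresponding exponential supermartingales, with $x=\log(32m)$. With probability at least $1-2me^{-x}=15/16$, every pair satisfies
$$|W_j|\le n_{i\cdot}(|s|+4\lambda/m)+x/\lambda .$$

All entries in columns 1 and 2 are at most $2/m$. Hence, by Markov's inequality, $n_{1\cdot}+n_{2\cdot}\le1+64N/m$ with probability at least $15/16$. Take $\lambda=\min(1,m\sqrt{x/N})$. With probability at least $7/8$,
$$\max_j|\Lambda_j|\le C_1\big(Ns^2+\sqrt{Ns^2x}+mx|s|\big), \tag{4}$$
where $C_1,C_2,\dots$ denote universal constants.

By (3), $mx|s|^{1/2}\le C_2$. Since $N\ge1$, this gives $mx|s|\le C_2(Ns^2)^{1/4}$. By (3) and the assumption on $N$,
$$Ns^2\le4096\,c\,H^2/\log(m/\alpha).$$
Also $1\le H\le\log(m/\alpha)$ and $x\le2\log(m/\alpha)$. For $c\le1$, the right side of (4) is therefore at most $C_3c^{1/4}H$. Choosing $c$ small proves the claim.

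**The estimate must be uniform.** Call two cells *linked* in any of these cases:

* they have the same label $k\ge2$;
* they belong to consecutive pairs;
* one is the single cell, and the other belongs to the pair that contains its height.

Each label is connected by links. On $\mathcal G$, each value of each bit has posterior probability at least $\alpha^{1/20}/2$. The equality of two linked cells is ensured by specifying at most two bits, so it has posterior probability at least $\alpha^{1/10}/4$.

If $\tilde P\ne U$, Lemma 2 shows that $\tilde P$ separates two linked cells. Given the trajectory, $\tilde P$ is independent of $\xi$. Under the joint law, therefore,
$$\alpha\ \ge\ \mathbb P(\tilde P\text{ splits an equality of }P_\xi)\ \ge\ \tfrac14\alpha^{1/10}\,\mathbb P(\mathcal G,\ \tilde P\ne U).$$
It follows that $\mathbb P(\tilde P=U)\ge7/8-4\alpha^{9/10}>1/2$. The same inequality holds for at least one $P_\xi$. ∎

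### Proof of Theorem 1(b)

We need an error bound of Hoffman's type [7] with the correct dependence on $m$.

**Lemma 3.** *Partition the cells into classes, the largest of size $\nu_*$, and define $F$ as in Section 3.2. If $Y$ is constant on each class and all its row sums are within $\beta\nu_*$ of one, then*
$$\operatorname{dist}(Y,F)\le5\beta m^{m-1/2}.$$

*Proof.* Let $\nu_k$ be the size of class $k$, and let $A_{ik}$ count its cells in row $i$. The matrix
$$G=m^{-1}A\operatorname{diag}(1/\nu_k)A^{\mathsf T}$$
is positive semidefinite and doubly stochastic, so its eigenvalues lie in $[0,1]$. Let $\rho$ be its rank, $\mu$ its least positive eigenvalue, and $\Pi$ the product of its positive eigenvalues. Put $d=m-\rho$ and $\Delta=\operatorname{tr}(I-G)$.

If $y$ lists the class values of $Y$, then $r=\mathbf1-Ay=A(\mathbf1/m-y)$ lies in the range of $A$. Minimizing $\sum_k\nu_kz_k^2$ subject to $Az=r$ gives
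$$\operatorname{dist}(Y,F)^2=m^{-1}r^{\mathsf T}G^+r,$$
where $G^+$ is the pseudoinverse. For $\lambda>0$ we have $1/\lambda\le2+(1-\lambda)^2/\lambda$. Also, since $G$ is stochastic,
$$|((I-G)r)_i|\le2(1-G_{ii})\|r\|_\infty .$$
Consequently,
$$r^{\mathsf T}G^+r\le2\|r\|^2+\frac{\|(I-G)r\|^2}{\mu}\le\beta^2\nu_*^2\Big(2m+\frac{4\Delta}{\mu}\Big). \tag{5}$$

Applying $\lambda\le e^{\lambda-1}$ to the other $\rho-1$ positive eigenvalues gives $\Pi/\mu\le e^{d+1-\Delta}$. Since $\Delta e^{1-\Delta}\le1$,
$$\Delta/\mu\le e^d/\Pi. \tag{6}$$

We now bound $\Pi$ using integrality. Choose a set $B$ of $\rho-1$ columns of $A$ that, together with $\mathbf1$, form a basis of its range. Choose a set $R$ of $\rho$ rows on which this basis is nonsingular. The columns $A_k$ sum to $m\mathbf 1$, so
$$\Big|\sum_{k\notin B}\det[A_k,A_B]_R\Big|=m\,\big|\det[\mathbf1,A_B]_R\big|\ge m.$$
The product $\Pi$ is the sum of the principal $\rho\times\rho$ minors of $G$, all of which are nonnegative. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
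$$\Pi\ge\det G_{RR}\ge\frac{m^{-\rho}}{\prod_{k\in B}\nu_k}\sum_{k\notin B}\frac{(\det[A_k,A_B]_R)^2}{\nu_k}\ge\frac{m^{2-\rho}}{\sigma_1\cdots\sigma_\rho}.$$
Here $\sigma_1\ge\dots\ge\sigma_\rho$ are the numbers $\nu_k$, $k\in B$, together with $\sum_{k\notin B}\nu_k$. They sum to $m^2$, and $\sigma_1\ge\nu_*$.

Split $\sigma_1$ into three equal parts and apply the arithmetic–geometric mean inequality:
$$\nu_*^2\,\sigma_1\cdots\sigma_\rho\le27\Big(\frac{m^2}{\rho+2}\Big)^{\rho+2}\le27\,m^{\rho+2}e^{d-2}.$$
Together with (6), this yields
$$\nu_*^2\Delta/\mu\le27e^{-2}m^{2m}(e/m)^{2d}\le4m^{2m}.$$
By (5), $\operatorname{dist}(Y,F)^2\le\beta^2(2m^4+16m^{2m-1})\le18\beta^2m^{2m-1}$. ∎

To prove the theorem, take $C=7200$. Since $L\le2\log(m/\alpha)$, we have $N\ge3600\,m^{2m+1}L/\varepsilon^2$, and Lemma 1 applies. Work on the event (1). Cells with equal probabilities are joined, so all true equalities are kept.

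Within a class, the numbers $\sqrt{p_a}$ differ by at most $2t\nu_*$. Let $Y_a$ be the smallest true probability in the class of $a$. Then
$$0\le p_a-Y_a\le4t\nu_*\sqrt{p_a}.$$
Hence $\|P-Y\|\le4tm^{5/2}$. Since $\sum_j\sqrt{p_{ij}}\le\sqrt m$, Lemma 3 applies with $\beta=4t\sqrt m$. Projection is nonexpansive, so
$$\begin{aligned}\|\tilde P-P\|&\le\|\bar P-P\|+\operatorname{dist}(P,F)\\&\le t\,(2\sqrt m+4m^{5/2}+20m^m)\le21\,tm^m\le60\,m^{m+1/2}\sqrt{L/N}\le\varepsilon .\end{aligned}$$
∎

### Proof of Theorem 2(a)

We round to a randomly shifted grid, a standard device used, for example, in [8]. Apply Lemma 1 with failure probability $m^{-2}$. The assumption on $N$ gives $t=o(m^{-2})$.

Put $w=\varepsilon/(8m)$ and draw one uniformly shifted grid of spacing $w$. Round each $\sqrt{\bar p_a}$ down to the grid, replace negative results by zero, and square. Then choose one column uniformly at random and add each row's deficit to its entry in that column. If the pilot is undefined, return $U$. The output is a nonnegative matrix with unit row sums.

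Rounding lowers $\bar p_a$ by at most $2w\sqrt{\bar p_a}$. Including the correction, each row therefore moves by at most $4w\sqrt m$ in $\ell_1$. On the event (1), the Frobenius error is at most $4wm+2t\sqrt m$, which is at most $\varepsilon$ for large $m$.

An equal pair is split only if (1) fails, the grid separates it, or one of its cells lies in the chosen column. This has probability at most
$$\alpha'=m^{-2}+2t/w+2/m=(2+o(1))/m.$$
Use this procedure with probability $\min\{1,\tau/(m\alpha')\}$, and return $U$ otherwise. The resulting estimator has level $\tau/m$ and the stated success probability. ∎

### Proof of Theorem 2(b)

The pattern of Section 2.2 is defeated by giving up one cell. We need a pattern in which any small fixed fraction of the rows still forces the amplification. The construction uses the following theorem of Tao [14, Theorem 1.1], which rests on Chebotarëv's theorem on Fourier minors (see [13]).

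**Lemma 4.** *If $q$ is prime and $f:\mathbb Z/q\mathbb Z\to\mathbb C$ is nonzero, then $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge q+1$.*

**Lemma 5.** *For every $\delta\in(0,1/2)$ there is $\kappa>0$ with the following property. For all large $m$, there are $K\le\delta^2m$, a vector $x\in[-1,1]^K$, and an $m\times K$ matrix $A$ of positive integers with row sums $m$, such that:*

1. *any $\lceil\delta m\rceil$ rows of $A$ have common kernel exactly $\mathbb Rx$;*
2. *$x_1=0$ and $0<x_2\le m^{-\kappa m}$;*
3. *$\sum_{k:|x_k|=1}A_{ik}\ge m/2$ for every $i$.*

*Proof.* Choose an integer $T$ such that $\omega=1/T+(7/8)^T<4^{-2/\delta}$, and put $\kappa=\delta^2/(80T^2)$. For large $m$, there is an odd prime $q\in[2\kappa m,4\kappa m]$.

**Step 1: a support inequality.** Let $\chi$ be the Legendre symbol modulo $q$, and let $Q_{ij}=\chi(i-j)$. With $J$ the $q\times q$ all-ones matrix, the standard identities are
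$$Q^{\mathsf T}Q=QQ^{\mathsf T}=qI-J,\qquad QJ=0,\qquad Q^{\mathsf T}=\pm Q.$$
We claim that every nonzero real vector $v$ satisfies
$$|\operatorname{supp}v|+|\operatorname{supp}Qv|\ge(q+1)/2. \tag{7}$$
This is the classical distance argument for quadratic residue codes in characteristic zero; compare [3].

Indeed, $\widehat{Qv}=g\chi\hat v$ for a nonzero Gauss sum $g$. Each of the vectors $gv\pm Qv$ therefore has at most $(q+1)/2$ nonzero Fourier coefficients. At least one of these two vectors is nonzero. By Lemma 4 its support has size at least $(q+1)/2$, which proves (7).

**Step 2: redundant equations for a geometric sequence.** Consider the $2q+1$ variables $z=(y_0,\dots,y_q,w_0,\dots,w_{q-1})$. Write $y=(y_0,\dots,y_{q-1})$ and $y'=(y_1,\dots,y_q)$. Let $\Phi$ be the list of the $4q$ linear forms given by the coordinates of
$$\begin{aligned}d&=w-Qy,&\qquad Q^{\mathsf T}d&=Q^{\mathsf T}w-qy+Jy,\\ e&=Q^{\mathsf T}w+Jy-y',&Qe&=qw-Jw-Qy'.\end{aligned}$$
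Each form has integer coefficients of $\ell_1$ norm at most $3q$.

The forms all vanish exactly when $w=Qy$ and $y'=qy$. The solution space is spanned by the vector $z^*$ with $y_j=q^{j-q}$ and $w=Qy$. All coordinates of $z^*$ lie in $[-1,1]$.

If $z\notin\mathbb Rz^*$, then $d\ne0$ or $e\ne0$. By (7), at least one eighth of the forms are then nonzero at $z$.

Let $f=\sum_{r=1}^Tc_r\phi_r$, where the $c_r$ are uniform on $\{1,\dots,T\}$, the $\phi_r$ are uniform on $\Phi$, and all choices are independent. Then $f(z^*)=0$ and $\|f\|_1\le3qT^2$. Moreover,
$$\mathbb P(f(z)=\zeta)\le\omega\qquad\text{for all }z\notin\mathbb Rz^*,\ \zeta\in\mathbb R. \tag{8}$$
To see this, note that some $\phi_r(z)$ is nonzero except with probability at most $(7/8)^T$. Given all the other choices, at most one value of that $c_r$ yields $\zeta$.

**Step 3: positive rows.** Use $K=4q+3\le\delta^2m$ coordinates: one called $\circ$, and two called $l+$ and $l-$ for each variable $z_l$. Put $x_\circ=0$ and $x_{l\pm}=\pm z_l^*$. Number them so that $\circ$ is first and the positive copy of $y_0$ is second. Then $x_2=q^{-q}\le m^{-\kappa m}$ for large $m$, which is property 2.

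Write $f_l$ for the coefficients of $f$, and draw independent $b_l$ uniformly from $\{1,\dots,T\}$. Define a random row $R$ by
$$R_{l\pm}=\max(\pm f_l,0)+b_l+\lceil m/4\rceil\,\mathbf 1\{l\text{ indexes }y_q\}.$$
These entries sum to at most $9qT^2+m/2<m$. Choose $R_\circ>0$ to make the total $m$. Then $R\cdot x=f(z^*)=0$, and $R$ satisfies property 3.

We claim that $\mathbb P(R\cdot v=0)\le\omega$ for every $v\notin\mathbb Rx$. Write
$$R\cdot v=mv_\circ+\sum_l\big[R_{l+}(v_{l+}-v_\circ)+R_{l-}(v_{l-}-v_\circ)\big].$$
If $v_{l+}+v_{l-}\ne2v_\circ$ for some $l$, this is a nonconstant affine function of $b_l$. It vanishes with probability at most $1/T$.

Otherwise, put $z_l=v_{l+}-v_\circ$, so that $R\cdot v=mv_\circ+f(z)$. If $z\notin\mathbb Rz^*$, use (8). If $z\in\mathbb Rz^*$, then $v_\circ\ne0$ because $v\notin\mathbb Rx$, and so $R\cdot v=mv_\circ\ne0$. This proves the claim.

**Step 4: every large set of rows suffices.** Let $A$ consist of $m$ independent copies of $R$. Fix $\lceil\delta m\rceil$ rows and reveal them one at a time. While their common kernel is larger than $\mathbb Rx$, Step 3 shows that the next row fails to reduce it with conditional probability at most $\omega$.

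If the final kernel is larger than $\mathbb Rx$, there were at least $\lceil\delta m\rceil-K\ge\delta m/2$ such failures. This has probability at most $2^m\omega^{\delta m/2}$. A union bound over the sets of rows gives total probability at most $4^m\omega^{\delta m/2}<1$. Hence some realization has property 1. ∎

We now prove the theorem. Put $\alpha=\tau/m$, and choose $\delta\in(0,1/2)$ so that
$$2\delta+\frac{\tau}{2(1-\delta)^2}<\frac\tau2+\eta. \tag{9}$$
Take $\kappa$, $A$ and $x$ from Lemma 5. In row $i$, assign $A_{ik}$ cells to class $k$, and give each of them probability $(1+x_k/2)/m$. Since $Ax=0$, this defines $P\in\mathcal P_m$. Let $\tilde P$ be pairwise preserving at level $\alpha$. Probabilities below are taken under $P$.

**Few cells depart from their class.** Let $\nu_k$ be the size of class $k$. Let $v_k$ be the most frequent value of $\tilde P$ on this class, choosing the smallest if there are several. Call the cells with other values *stray*, and let $e_k$ be their number.

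Let $D_k$ count the ordered pairs in class $k$ that receive different estimates. Then
$$\mathbb ED_k\le\alpha\nu_k^2,\qquad D_k\ge\nu_ke_k,\qquad D_k\ge2e_k(\nu_k-e_k).$$
The middle inequality holds because no value occurs more than $\nu_k-e_k$ times.

Let $\mathcal B$ be the event that $e_k>\delta\nu_k$ for some $k$. The first two inequalities give $\mathbb P(\mathcal B)\le K\alpha/\delta\le2\delta$. The first and third give
$$\mathbb E\Big[\mathbf 1_{\mathcal B^c}\sum_ke_k\Big]\le\frac{\alpha m^2}{2(1-\delta)}.$$
By Markov's inequality, the probability of more than $(1-\delta)m$ stray cells is at most the left side of (9).

If there are at most $(1-\delta)m$ stray cells, then at least $\lceil\delta m\rceil$ rows contain none. Each such row satisfies $\sum_kA_{ik}(v_k-1/m)=0$. Property 1 then yields
$$v-\mathbf1/m\in\mathbb Rx. \tag{10}$$

**Classes 1 and 2 are merged.** Choose a cell $a$ of class 2 in row 1 and a cell $a'$ of class 1 in row 2. Form $P'\in\mathcal P_m$ by swapping the entry at $a$ with an entry of class 1 in row 1. Then $p'_a=p'_{a'}$.

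The two trajectory laws have relative entropy at most $Nx_2^2\le m^{-\kappa m}$. Pairwise preservation at $P'$ and Pinsker's inequality give
$$\mathbb P_P(\tilde p_a\ne\tilde p_{a'})\le\alpha+m^{-\kappa m/2}.$$
A stray cell differs from at least half of the cells in its class. Any fixed cell is therefore stray with probability at most $2\alpha$. Consequently,
$$\mathbb P(v_1\ne v_2)\le5\alpha+m^{-\kappa m/2}.$$

**The error.** Suppose that there are at most $(1-\delta)m$ stray cells and that $v_1=v_2$. Since $x_1\ne x_2$, equation (10) forces $v=\mathbf 1/m$. Thus $\tilde P$ agrees with $U$ outside at most $m$ cells.

By property 3, at least $m^2/2$ entries of $P$ differ from $1/m$ by $1/(2m)$. For $m>18$,
$$\|\tilde P-P\|^2\ge\frac{m^2/2-m}{4m^2}>\frac19\ge\varepsilon^2 .$$
The probability of error at most $\varepsilon$ is therefore bounded by the left side of (9) plus $5\alpha+m^{-\kappa m/2}$. For large $m$ this is at most $\tau/2+\eta$, uniformly over the estimator and over $N\le m^{\kappa m}$. ∎
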